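# Almost-Sure Convergence of the Decision-Directed DLMS Equalizer: A Sharp Noise Threshold for Binary Data on Invertible Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

An equalizer that runs the Delayed LMS (DLMS) algorithm on its own decisions can lock to a false minimum. We find the noise level at which this ceases to be possible, for independent binary symbols, a channel matrix of full column rank, and Gaussian noise that is white when referred to the channel input. The critical signal-to-noise ratio is $3u^2=4.923\ldots$ (about 6.92 dB), where $u>0$ solves $4u\varphi(u)=\Phi(3u)-\Phi(-u)$ for the standard normal density $\varphi$ and distribution $\Phi$. Below this ratio, the algorithm with symbol-by-symbol decisions and step size $\alpha/n$ converges almost surely to a setting free of intersymbol interference, for every initial weight, length and fixed delay. Above it, false minima exist and can capture the algorithm whenever the response spans three or more symbols. Gaussian dither of suitable size at the slicer restores global convergence at any signal-to-noise ratio.

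## I. Introduction

An LMS equalizer without a training sequence must form its error signal from its own decisions. Decoding or pipelining makes this signal late, and the update becomes the DLMS algorithm. Ahn [1] proved almost-sure convergence of DLMS with decreasing step size for bounded mixing inputs obeying a law of large numbers. That result applies to the decision-directed equalizer when the decisions are replaced by the transmitted symbols, as in the simulation of [1]. Actual decisions depend on the weights, and many are wrong when the eye is closed.

Mazo [2] showed that the decision-directed error surface has false local minima. Macchi and Eweda [3] obtained convergence results for an open eye. Benveniste, Goursat and Ruget [4] obtained global convergence for infinite equalizers and certain continuous symbol distributions, but Ding et al. [5] showed that this fails for discrete symbols. Li, Liu and Ding [6] attribute such minima to the cost function itself, since they persist at infinite length. The known global results for discrete symbols use other costs, notably the constant modulus cost [7]. Soft decisions [8] and dither [9] have also been used in blind equalizers. We know of no earlier theorem giving global convergence of the hard-decision algorithm for binary data at arbitrary length.

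The purpose of this paper is to prove such a theorem for invertible channels, with the exact amount of input-referred white noise that it requires. It is easy to compute when noise destroys one given false minimum. The difficulty is to exclude all of them at once, in every dimension. We show that none survives longer than the one with three equal taps. We then prove sample convergence of the delayed recursion without assuming correct decisions, independent input vectors or bounded weights.

## II. Formulation of the Problem

Let $a(n)=\pm1$ be the symbols and $g(n)$ white Gaussian noise. Put $A(n)=[a(n),\dots,a(n-M+1)]^T$, and form $G(n)$ from $g(n)$ in the same way. The input vector of the equalizer is

$$X(n)=HB(n),\qquad B(n)=A(n)+\sigma G(n)+\varepsilon V(n),\tag{1}$$

where $H$ is an $N\times M$ channel matrix and $\sigma,\varepsilon\ge0$. The main case is $\varepsilon=0$, with signal-to-noise ratio (SNR) $1/\sigma^2$. The term $\varepsilon V(n)$ allows additional colored noise.

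The output and the decision are

$$y(n)=W(n)^TX(n),\qquad \hat a(n)=\operatorname{sgn}\{y(n)+\tau\zeta(n)\},$$

where $\operatorname{sgn}0=1$ and $\tau\zeta(n)$, $\tau\ge0$, is an optional dither. The classical algorithm has $\tau=0$. For a fixed delay $d\ge0$ and any $\alpha>0$, the update is

$$W(n+1)=W(n)+\frac{\alpha}{n}\{\hat a(n-d)-y(n-d)\}X(n-d),\qquad n\ge n_0\ge1,\tag{2}$$

with arbitrary deterministic $W(n_0-d),\dots,W(n_0)$.

The combined response $s(n)=H^TW(n)$ gives $y(n)=s(n)^TB(n)$. With $\Gamma=H^TH$ it obeys

$$s(n+1)=s(n)+\frac{\alpha}{n}\{\hat a(n-d)-y(n-d)\}\Gamma B(n-d).\tag{3}$$

Since $W(n)-W(n_0)$ lies in the range of $H$, $W(n)$ converges whenever $s(n)$ does. The interference is removed when $s$ is a nonzero multiple of a coordinate vector $\mathbf e_i$.

For fixed $s$ we have $E\{(\hat a-y)B\}=-\nabla J(s)$, where

$$J(s)=\tfrac12E(s^TB)^2-E|s^TA+\omega g|,\qquad \omega^2=\sigma^2|s|^2+\varepsilon^2E(s^TV)^2+\tau^2.\tag{4}$$

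Here $g$ is standard normal and independent of $A$, and $|\cdot|$ is the Euclidean norm. For $\tau=0$, $1+2J$ is the mean square decision error $E(\hat a-y)^2$.

## III. Assumptions and Idea of Proof

The following are assumed throughout.

**(A1)** The $a(n)$ are independent and equiprobable. The sequences $g(n)$ and $\zeta(n)$ are i.i.d. standard normal, and $V(n)$ is a finite moving average of i.i.d. standard normal vectors $v(n)$. The sequences $a,g,\zeta,v$ are mutually independent.

**(A2)** $H$ has rank $M$.

**(A3)** $\sigma+\tau>0$.

Successive input vectors share $M-1$ symbols, so (A1) is not the independence assumption. (A2) is the usual invertibility condition for fractionally spaced equalizers [7]. By (A3), $J$ is real analytic on $\mathcal D$, where $\mathcal D=\mathbb R^M$ if $\tau>0$ and $\mathcal D=\mathbb R^M\setminus\{0\}$ if $\tau=0$. Critical points are always taken in $\mathcal D$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

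To define the threshold, let

$$\Delta(x)=4x\varphi(x)-\Phi(3x)+\Phi(-x).$$

We have $\Delta(0)=0$, $\Delta(\infty)=-1$ and $\Delta'(x)=\varphi(x)(3-4x^2-3e^{-4x^2})$. The bracket is concave in $x^2$, vanishes at $0$ and is initially positive. Hence $\Delta$ has one positive root $u$ and is negative beyond it. Numerically,

$$u=1.28107\ldots,\qquad \gamma=\frac1{3u^2}=0.2031\ldots\tag{5}$$

Let $\varepsilon=0$. Then $J$ is invariant under permutations and sign changes of the taps $s_k$. With independent random signs $a_k$, put

$$p=s_1+s_2,\quad q=s_1-s_2,\quad Z=\sum_{k\ge3}s_ka_k+\omega g,\quad m(x)=\frac{P(|Z|\le x)}{2x},\tag{6}$$

and extend $m$ to a smooth even function. The last expectation in (4) equals $\frac12(E|p+Z|+E|q+Z|)$, and $\frac{d}{dx}E|x+Z|=2xm(x)$.

Rotate the first two taps according to $dp/dt=-q$, $dq/dt=p$. This preserves $|s|$ and $\omega$, so

$$\frac{dJ}{dt}=-pq\{m(q)-m(p)\}.\tag{7}$$

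A second differentiation gives

$$\frac{d^2J}{dt^2}=-p^2\{m(0)-m(p)\}\ \text{ if }q=0,\qquad \frac{d^2J}{dt^2}=-2p^3m'(p)\ \text{ if }q=p.\tag{8}$$

False minima are therefore excluded if $m(q)>m(p)$ for the two largest taps. This would be immediate for unimodal $Z$, but $Z$ can be bimodal at the threshold. We instead write $m(q)-m(p)$ as a Fourier integral. Jensen's inequality bounds its low-frequency part by the value of a characteristic function at one fixed frequency, and the same value controls the high-frequency part. Both bounds survive multiplication by the factor belonging to each further tap, so the number of taps plays no role.

Rotating two taps is a device found in [4], and Fourier estimates for sums of random signs are familiar from Haagerup [10]. For sample convergence we adapt the martingale decomposition of Gordin [11], the Łojasiewicz method used by Tadić [12], and the nonconvergence arguments of Pemantle [13] and Brandière and Duflo [14].

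## IV. Proof of the Convergence

**Lemma 1:** Let $s_1\ge s_2\ge\dots\ge s_M\ge0$ with $s_2>0$, and let $\omega^2\ge\gamma|s|^2$. Then $m(q)>m(p)$ in (6), except when $s=(c,c,c,0,\dots,0)$ and $\omega^2=\gamma|s|^2$.

*Proof:* See Appendix I.

**Lemma 2:** Assume (A1)–(A3), with any $\varepsilon\ge0$.

(a) Almost surely, $s(n)$ converges to a critical point of $J$ that is not a strict saddle.

(b) Let $s^\circ$ be a critical point with positive definite Hessian. If all initial values of (3) equal $s^\circ$, then $P\{s(n)\to s^\circ\}\to1$ as $n_0\to\infty$.

*Proof:* See Appendix II.

**Theorem 1 (error surface):** Assume (A1)–(A3) and $\varepsilon=0$.

(i) Suppose that

$$\sigma^2+(1+\sigma^2)\tau^2\ge\gamma,\qquad \tau<\sqrt{2/\pi}.\tag{9}$$

Then the local minima of $J$ are exactly the $2M$ points $\pm c_*\mathbf e_i$, where $c_*>0$ depends only on $\sigma$ and $\tau$. If the first inequality in (9) is strict, every other critical point is a strict saddle.

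(ii) Suppose that $\tau=0$, $0<\sigma^2<\gamma$ and $M\ge3$. Then $J$ has a local minimum $s^\circ=(c,c,c,0,\dots,0)$, $c>0$, with positive definite Hessian.

**Theorem 2 (sample convergence):** Assume (A1)–(A3), and let $d\ge0$ and $\alpha>0$ be arbitrary.

(i) Let $\varepsilon=0$ and let (9) hold strictly. For all initial weights, $W(n)$ converges almost surely, and $s(n)$ tends to one of the points $\pm c_*\mathbf e_i$.

(ii) Let (9) hold strictly. For each $\delta>0$ there is $\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$, then for all initial weights $s(n)$ converges almost surely to a point within $\delta$ of some $\pm c_*\mathbf e_i$.

(iii) Let $\varepsilon=\tau=0$, $0<\sigma^2<\gamma$ and $M\ge3$. The algorithm started at $s^\circ$ at time $n_0$ converges to $s^\circ$ with probability tending to one as $n_0\to\infty$.

**Proof of Theorem 1:**

(i) At a critical point, $s^T\nabla J=0$ gives $Ey^2=E\hat ay\le(Ey^2)^{1/2}$. Thus

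$$Ey^2\le1.\tag{10}$$

This says $(1+\sigma^2)|s|^2\le1$, so

$$\omega^2\ge\{\sigma^2+(1+\sigma^2)\tau^2\}|s|^2\ge\gamma|s|^2 .$$

Consider a critical point with at least two nonzero taps, ordered as in Lemma 1. Outside the exceptional case, (7) forces $q=0$, and (8) gives $d^2J/dt^2<0$. Since the gradient vanishes, the point is a strict saddle.

The exceptional case requires equality in (9). In that case, leave the point along the curve $(s_1,s_2,s_2,0,\dots,0)$, $s_1>s_2>0$, with $|s|$ fixed. Along this curve,

$$s_2\frac{dJ}{ds_1}=s_2\,\partial_1J-s_1\,\partial_2J.$$

The right side is the derivative (7), which is negative by Lemma 1. So the exceptional point is not a local minimum.

Next consider the origin. If $\tau>0$, the Hessian there is $(1+\sigma^2)(1-\sqrt{2/\pi}/\tau)I$, which is negative definite. If $\tau=0$, then $J(s)<0=J(0)$ for small $s\ne0$.

Finally, with $b=a(n)+\sigma g(n)$, the point $\pm c\,\mathbf e_i$, $c>0$, is critical exactly when

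$$(1+\sigma^2)c=E\big[\,|b|\{2\Phi(c|b|/\tau)-1\}\big].$$

For $\tau=0$ the braces are read as $1$. For $\tau>0$ the right side is bounded, strictly concave and zero at $c=0$, with initial slope greater than $1+\sigma^2$. In both cases there is one positive root $c_*$. Since $J\to\infty$ as $|s|\to\infty$, a global minimum exists. It must be one of the points $\pm c_*\mathbf e_i$, and by symmetry all of them are global minima.

(ii) On a ray, $J$ equals $\frac12(1+\sigma^2)|s|^2$ minus a positive multiple of $|s|$. Let $s^\circ$ minimize $J$ on the ray through $(1,1,1,0,\dots,0)$. By symmetry $s^\circ$ is critical, and its Hessian is scalar on each of three subspaces: the line through $s^\circ$, the plane orthogonal to it in the first three coordinates, and the span of the other coordinates. On the line it equals $1+\sigma^2$.

Put $x=c/\omega=1/(\sqrt3\sigma)>u$. For the plane, rotate taps 1 and 2. Then $Z=ca_3+\omega g$, $q=0$, $p=2c$, and

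$$m(0)-m(2c)=\frac{\Delta(x)}{4c}.\tag{11}$$

This is negative. For the other coordinates, rotate taps 1 and 4. Then $Z=c(a_2+a_3)+\omega g$, $p=q=c$, and

$$c\,m'(c)=\frac{3x\varphi(x)+x\varphi(3x)-\Phi(3x)+\Phi(-x)}{4c}<\frac{\Delta(x)}{4c}<0 .$$

By (8), the Hessian is positive on both subspaces. Q.E.D.

**Proof of Theorem 2:**

Parts (i) and (iii) follow from Theorem 1 and Lemma 2.

For (ii), note that (10) holds for every $\varepsilon$, so critical points have $|s|\le1$. If $\tau=0$, they also satisfy $Ey^2=E|y|\ge\sqrt{2/\pi}\,\sigma|s|$. For $\varepsilon\le1$ they therefore lie in a fixed compact subset of $\mathcal D$, on which $J$ is jointly smooth in $(s,\varepsilon)$. As $\varepsilon\to0$, critical points with positive semidefinite Hessian can accumulate only at points with the same property for $\varepsilon=0$. These are the $\pm c_*\mathbf e_i$, and Lemma 2(a) completes the proof. Q.E.D.

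## V. Numerical Values and Scope

The following values are computed from the formulas above. By (8) and (11), the three-tap point of the classical algorithm is a strict saddle when $\Delta(x)>0$, where $x=\sqrt{\mathrm{SNR}/3}$.

| SNR (dB) | 4.77 | 6.35 | 6.92… | 8.29 | 10.79 |
|---|---|---|---|---|---|
| $x$ | 1 | 1.2 | $u$ | 1.5 | 2 |
| $\Delta(x)$ | 0.128 | 0.047 | 0 | −0.156 | −0.545 |
| False minima ($M\ge3$) | none | none | none | present | present |

At the threshold the equalized slicer has error probability $\Phi(-\sqrt3u)\approx0.013$. At the false minimum its error probability against any one symbol exceeds $1/4$.

Condition (9) holds strictly for every $\sigma\ge0$ when $0.451\le\tau\le0.797$. Thus dither of standard deviation $1/2$, used only in the update, gives global convergence on every channel satisfying (A2), even a noiseless one. This range is sufficient, and we do not claim that it is the largest possible.

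If $H$ is square, weak white noise at the channel output has the form $\varepsilon HV(n)$ and is covered by Theorem 2(ii). Also, the proof of Lemma 1 applies unchanged to square-summable sequences. A doubly infinite equalizer on an all-pass channel with white output noise therefore has no false minimum at or below the same SNR.

## VI. Conclusion

For binary data, an invertible channel and input-referred white Gaussian noise, the undithered decision-directed error surface is free of false minima at every length exactly when the SNR is at most $3u^2$. Strictly below this value, or with suitable dither, the DLMS algorithm with step size $\alpha/n$ removes the interference almost surely from any starting point. Strong noise of general covariance, channels violating (A2), larger alphabets and decisions corrected by a sequence decoder are not covered.

## Appendix I

We prove Lemma 1. Write $\operatorname{sinc}z=(\sin z)/z$, and put $s_3=0$ if $M=2$. The numerical bounds use only $0.203<\gamma<0.204$. Fourier inversion gives

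$$m(x)=\frac1\pi\int_0^\infty\operatorname{sinc}(x\theta)\,e^{-\omega^2\theta^2/2}\prod_{k\ge3}\cos(s_k\theta)\,d\theta .\tag{I-1}$$

**Step 1: Bounds for products.** Let $\chi(\theta)=e^{-\gamma\theta^2/2}\cos\theta$ and $\theta_0=1.02$. For $\eta\ge0$ and $0\le r_k\le1$, define

$$R(\theta)=e^{-\eta\theta^2/2}\prod_k\chi(r_k\theta),\qquad \rho=\eta+(1+\gamma)\sum_kr_k^2,\qquad \bar R=R(\theta_0)e^{-\rho/16}\in(0,1].$$

$R$ is the characteristic function of a symmetric variable of variance $\rho$, so $R(\theta)\ge1-\rho\theta^2/2$.

On $[0,\pi/2]$ the weight $\theta^2\cos\theta$ has mass $\pi^2/4-2>0.467$. The mean of $\theta^2$ under this weight is

$$\frac{\pi^4/16-3\pi^2+24}{\pi^2/4-2}<1.026<\theta_0^2 .$$

Multiplying the weight by a positive nonincreasing function cannot raise this mean. On $[0,\pi^2/4]$, the function $R(\sqrt t)$ is nonnegative, nonincreasing and convex, because each factor is. Jensen's inequality therefore gives

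$$\int_0^{\pi/2}wR\,d\theta\ge R(\theta_0)\int_0^{\pi/2}w\,d\theta\tag{I-2}$$

whenever $w/(\theta^2\cos\theta)$ is positive and nonincreasing. It also gives, for $\beta\ge0$,

$$\int_0^{\pi/2}\theta^2\cos\theta\,e^{-\beta\theta^2}d\theta\ge0.467\,e^{-1.026\beta}.\tag{I-3}$$

We next show that

$$|R(\theta)|\le\bar R\,e^{-\eta(\theta^2-\pi^2/4)/2}\qquad(\theta\ge\pi/2).\tag{I-4}$$

Since $(\pi^2/4-\theta_0^2)/2>1/16$, it suffices to prove

$$|\chi(r\theta)|\le\chi(r\theta_0)e^{-(1+\gamma)r^2/16}\qquad(0\le r\le1).$$

If $r\theta\le\pi/2$, this holds because $e^{x^2/2}\cos x$ decreases on $[0,\pi/2]$. For $\pi/2\le x\le3\pi/2$ we have $|\cos x|\le e^{-(x-\pi)^2/2}$, whence

$$|\chi(x)|\le\exp\left\{-\frac{\gamma\pi^2}{2(1+\gamma)}\right\}<0.435 .$$

For $x\ge3\pi/2$ the Gaussian factor alone gives $|\chi(x)|<0.435$. Finally, $\chi(r\theta_0)\ge\chi(\theta_0)>0.47$ and $0.47e^{-(1+\gamma)/16}>0.435$. This proves (I-4).

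**Step 2: $m'(x)<0$ when $x>0$ and $2s_3\le x\le p$.** Rescale $s$ and $\omega$ so that $x=2$. Then $s_k\le1$ for $k\ge3$, and $s_1^2+s_2^2\ge p^2/2\ge2$. Taking $r_k=s_k$ for $k\ge3$ and a suitable $\eta\ge0$, we get from (I-1)

$$-2\pi m'(2)=\int_0^\infty\psi(\theta)e^{-\gamma\theta^2}R(\theta)\,d\theta,\qquad \psi(\theta)=\operatorname{sinc}2\theta-\cos2\theta .$$

On $[0,\pi/2]$, the convexity of $\cos\sqrt t$ for $0\le t\le\pi^2$ gives

$$\psi(\theta)=2\theta^2\int_0^1(1-t^2)\cos(2t\theta)\,dt\ge\tfrac43\theta^2\cos(2\theta/\sqrt5)\ge\tfrac43\theta^2\cos\theta .$$

By (I-2) and (I-3), this interval contributes more than $R(\theta_0)/2$.

For $\theta\ge\pi/2$,

$$\int_{\pi/2}^\theta\psi^2=\frac{\theta-\pi/2}{2}+\frac{\sin4\theta}{8}-\frac{\sin^22\theta}{4\theta}\le\frac{\theta-\pi/2}2+\frac18 .$$

Also $e^{-\gamma\pi^2/4}<0.607$, and

$$\int_{\pi/2}^\infty e^{-\gamma\theta^2}d\theta<\sqrt{\pi/\gamma}\,\Phi(-1)<0.625.$$

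Integration by parts and the Schwarz inequality yield

$$\int_{\pi/2}^\infty|\psi|e^{-\gamma\theta^2}d\theta\le\left\{0.625\left(\frac{0.625}2+\frac{0.607}8\right)\right\}^{1/2}<\frac12 .$$

Since $|R|\le R(\theta_0)$ on this range, $m'(2)<0$.

If $q\ge2s_3$, the lemma follows. Otherwise $s_3>0$ and $m(p)\le m(2s_3)$, so it remains to compare $m(q)$ with $m(2s_3)$.

**Step 3: Reduction to the three-tap integral.** Rescale so that $s_3=1$, and put $\lambda=q/2\in[0,1)$. Now take $r_k=s_k$ for $k\ge4$. Since $s_2\ge1$ and $s_1\ge1+q$,

$$\eta:=\omega^2-3\gamma-\gamma\sum_{k\ge4}s_k^2\ge\gamma(s_1^2+s_2^2-2)\ge\gamma(2q+q^2).\tag{I-5}$$

The exceptional case of the lemma is exactly $\rho=0$, so assume $\rho>0$. With $l(z)=1-\operatorname{sinc}z$, put

$$w(\theta)=l(2\theta)\cos\theta\,e^{-3\gamma\theta^2/2},\qquad Q(\theta)=1-\frac{l(q\theta)}{l(2\theta)} .$$

Then

$$\pi\{m(q)-m(2)\}=\int_0^\infty wQR\,d\theta,\qquad\int_0^\infty w\,d\theta=0 .\tag{I-6}$$

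The second identity is (11) with $c=1$ and $x=u$. This is where the exact value of $\gamma$ enters.

**Step 4: The factor $Q$.** Let $Q_0=Q(\pi/2)=\operatorname{sinc}\pi\lambda$, so that $1-\lambda\le Q_0\le1$. We have

$$\left\{1+\frac{zl'(z)}{l(z)}\right\}^{-1}=\int_0^1\frac{\sin^2(tz/2)}{\sin^2(z/2)}\,dt .$$

The right side increases on $(0,2\pi)$, because $x\cot x$ decreases on $(0,\pi)$. Hence $zl'/l$ decreases, and $Q$ is nonincreasing on $(0,\pi]$. As $Q(\pi)=Q_0\cos\pi\lambda$, it follows that $Q\ge Q_0$ on $(0,\pi/2]$ and $|Q|\le Q_0$ on $[\pi/2,\pi]$.

Let $\theta\ge\pi$. Then $l(2\theta)>0.84$. Since $0\le l(z)\le\min(1+1/\pi,\,z^2/6)$, we obtain with (I-5)

$$|Q|\le1,\qquad Q\ge1-q^2\theta^2/5\ge1-\rho\theta^2/2 .$$

If $\lambda\ge1/2$, then also $|Q|\le5(1-\lambda)$, because $|\partial_t\operatorname{sinc}(tz)|\le4$ for $t\ge1/2$. By (I-5),

$$\eta(\theta^2-\pi^2/4)/2\ge3\lambda(1+\lambda).$$

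Use $(1-\lambda)e^{3\lambda}\ge1$ for $\lambda\le1/2$, and $e^{9/4}>5$ for $\lambda\ge1/2$. In both cases $|Q|\le Q_0e^{\eta(\theta^2-\pi^2/4)/2}$.

By (I-4), the function $\tilde R=QR/Q_0$ therefore satisfies

$$\tilde R\ge R\ \ (\theta\le\pi/2),\qquad|\tilde R|\le\bar R\ \ (\theta\ge\pi/2),\qquad\tilde R\ge\bar R(1-\rho\theta^2)\ \ (\theta\ge\pi).\tag{I-7}$$

The third bound follows from the second when $\rho\theta^2\ge2$, and from $\tilde R\ge(1-\rho\theta^2/2)^2$ otherwise.

**Step 5: Conclusion.** The function

$$\frac{l(2\theta)}{\theta^2}=2\int_0^1(1-t)^2\cos(2t\theta)\,dt$$

decreases to $4/\pi^2$ on $[0,\pi/2]$. Thus (I-2) applies to $w$, and (I-3) gives $\int_0^{\pi/2}w>0.13$.

Let $T=3\pi/2$. For $\theta\ge T$ we have $l(2\theta)<1.11$, $|\cos\theta|\le\theta-T$ and, by log-concavity,

$$\theta^2e^{-3\gamma\theta^2/2}\le0.026\,e^{-2.4(\theta-T)}.$$

Hence $\int_T^\infty\theta^2|w|<0.006$.

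By (I-6), $\int_0^\infty w\tilde R=\int_0^\infty w(\tilde R-\bar R)$. On $[\pi/2,T]$ both factors of the last integrand are nonpositive. Applying (I-2) and (I-7) on the other two intervals,

$$\int_0^\infty w\tilde R\,d\theta\ge0.13\,\bar R(e^{\rho/16}-1)-0.006\,\bar R\rho\ge0.002\,\bar R\rho>0 .$$

Thus $m(q)>m(2)\ge m(p)$. Q.E.D.

## Appendix II

We prove Lemma 2. Write $s_n=s(n)$, $B_n=B(n-d)$, $\zeta_n=\zeta(n-d)$ and $\mu_n=\alpha/n$, and extend the initial values constantly into the past. Then (3) reads

$$s_{n+1}=s_n+\mu_ne_n\Gamma B_n,\qquad e_n=\operatorname{sgn}(y_n+\tau\zeta_n)-y_n,\qquad y_n=s_{n-d}^TB_n .$$

Let $I_n$ collect the samples of $a,g,v,\zeta$ at time $n-d$, and let $\mathcal F_n$ be generated by $I_k$, $k<n$. Fix $L\ge\max(d,M)$ such that $B_n$ is a function of $I_{n-L},\dots,I_n$. Put $\|s\|^2=s^T\Gamma^{-1}s$ and $\bar s_n=1+\max_{k\le n}|s_k|$. The letters $c,C$ denote positive constants that may change from line to line.

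**Step 1: Boundedness.** In the spirit of the mixing condition of [1], call the window $[n,n+\ell)$ *good* if

$$\sum_{k=n-d}^{n+\ell-1}(1+|B_k|^2)\le C_0\ell,\qquad\sum_{k=n}^{n+\ell-1}|h^TB_k|\ge c_0\ell|h|\quad\text{for all }h .$$

For suitable $c_0,C_0$, a window fails to be good with probability $O(\ell^{-3})$. This follows from the sixth-moment bound for sums of $L$-dependent variables, applied on a finite net of unit vectors $h$. By the Borel–Cantelli lemma, almost surely for all large $n$, the window with $\ell=\lfloor\sqrt n\rfloor$ is good and $|B_n|\le\log n$.

Consider a good window with $n$ large and $\lambda=\ell/n\le1$. Since $|s_{k+1}-s_k|\le C\mu_k\bar s_k(1+|B_k|^2)$, Gronwall's inequality gives $|s_k-s_n|\le C\lambda\bar s_n$ for $n-d\le k\le n+\ell$. Therefore

$$\|s_{n+\ell}\|^2-\|s_n\|^2=2\sum_{k=n}^{n+\ell-1}\mu_ke_ky_k+O(\lambda^2\bar s_n^2).$$

Here $e_ky_k\le|y_k|-y_k^2$, with equality if $\tau=0$. Replacing $y_k$ by $s_n^TB_k$ in this bound costs another $O(\lambda^2\bar s_n^2)$. Thus

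$$\|s_{n+\ell}\|^2-\|s_n\|^2\le\lambda\,(C\|s_n\|-c\|s_n\|^2+C\lambda\bar s_n^2),\tag{II-1}$$

$$\|s_{n+\ell}\|^2-\|s_n\|^2\ge\lambda\,(c\|s_n\|-C\|s_n\|^2-C\lambda\bar s_n^2)\quad\text{if }\tau=0 .\tag{II-2}$$

Apply (II-1) on consecutive windows of length $\lfloor\sqrt n\rfloor$, beginning at a large $n_1$. The norm does not increase over a window that starts with $\|s_n\|\ge C(1+\bar s_n\sqrt\lambda)$. Hence

$$\|s_n\|\le\|s_{n_1}\|+C+Cn_1^{-1/4}\bar s_n\qquad(n\ge n_1).$$

Taking $n_1$ large enough shows that $\bar s_n$ is almost surely bounded.

**Step 2: If $\tau=0$, then $\liminf\|s_n\|>0$ almost surely.** Fix $K$, and let $\mathcal B$ be the event that $\sup\bar s_n\le K$ and $\liminf\|s_n\|=0$. By (II-2) there are $r,c_1,C_1>0$ such that, when $\bar s_n\le K$, a good window with $C_1\lambda\le\|s_n\|\le r$ raises the norm by at least $c_1\lambda$.

Starting from time $n$, use consecutive windows of lengths $\ell_0,\ell_0+1,\dots$, where $\ell_0\ge C_1/c_1$. Their ratios $\lambda_j$ satisfy $\lambda_{j+1}\le(1+1/\ell_0)\lambda_j$ and $\sum\lambda_j=\infty$, and $\sup_j\lambda_j\to0$ as $n\to\infty$. Suppose that $n$ is large, $\sup\bar s_k\le K$, $\|s_n\|\ge C_1\ell_0/n$, and all these windows are good. By induction, the norm is at least $C_1\lambda_j$ at the start of window $j$. It thus rises to $r$ and afterwards stays above $r/2$, so $\mathcal B$ does not occur.

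Call $n$ *favorable* if $\|s_n\|\ge C_1\ell_0/n$ and the Gaussian samples in $I_{n-2L},\dots,I_{n-1}$ have norm at most $1$. At such a time, the conditional probability that some window fails is $O(\ell_0^{-2})$, which is below $1/2$ for large $\ell_0$. So $P(\mathcal B\mid\mathcal F_n)\le1/2$ at large favorable times. By Lévy's zero–one law, almost every path in $\mathcal B$ has only finitely many favorable times.

On the other hand, for any fixed $\Lambda$ the following pattern almost surely occurs for infinitely many $n$. The $g$-sample of $I_n$ lies in $[\Lambda,\Lambda+1]$, and all other Gaussian samples in $I_{n-2L},\dots,I_{n+2L}$ have norm at most $1$. Put $n'=n+2L+1$. If such an $n$ is not favorable, then on $\mathcal B$ we have $s_k=O(1/n)$ for $n-d\le k\le n'$. Thus $e_k=\pm1+o(1)$ for $n\le k<n'$. The large sample passes once through each of the $M$ coordinates, so

$$n(s_{n'}-s_n)=\alpha\sigma\Lambda\,\Gamma[\pm1,\dots,\pm1]^T+O(1)+o(1),$$

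where the $O(1)$ bound does not depend on $\Lambda$. For large $\Lambda$ this makes $n'$ favorable. Hence $P(\mathcal B)=0$.

**Step 3: Martingale decomposition.** Fix $n_1$ and a compact set $\mathcal K\subset\mathcal D$. Let $\Omega_n$ be the event that $s_k\in\mathcal K$ and $|B_k|\le\log k$ for $n_1-2L\le k\le n$, and let $\Omega=\bigcap_n\Omega_n$. By Steps 1 and 2, countably many such events $\Omega$ cover almost all paths.

Let $\tilde s_n=s_n$ if $s_n\in\mathcal K$, and let $\tilde s_n$ be a fixed element of $\mathcal K$ otherwise. Define

$$f_n(s)=\{\operatorname{sgn}(s^TB_n+\tau\zeta_n)-s^TB_n\}B_n+\nabla J(s),\qquad U_n=\mu_n\Gamma f_n(\tilde s_{n-L}),$$

$$T_n=\sum_{j=n}^{n+L-1}E(U_j\mid\mathcal F_n),\qquad D_n=U_n+T_{n+1}-T_n,\qquad z_n=s_n+T_n .$$

Since $E(U_n\mid\mathcal F_{n-L})=0$, we have $E(D_n\mid\mathcal F_n)=0$. The $L^4$ norms of $T_n$ and $D_n$ are $O(1/n)$. Define $r_n$ by

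$$z_{n+1}=z_n-\mu_n\Gamma\nabla J(s_n)+D_n+r_n .\tag{II-3}$$

On $\Omega_n$ the vectors $s_{n-L},\dots,s_{n+1}$ differ by $O(n^{-1}\log^2n)$. The decisions computed from $s_{n-d}$ and $s_{n-L}$ can then differ only if

$$|\tilde s_{n-L}^TB_n+\tau\zeta_n|\le Cn^{-1}\log^3n.$$

Given $\mathcal F_{n-L}$, the variable inside the absolute value has a uniformly bounded density. Consequently, with $C$ independent of $n_0$ and $n_1$,

$$E\{|r_n|1_{\Omega_n}\}\le Cn^{-1.9}\qquad(n\ge n_1).\tag{II-4}$$

**Step 4: Convergence to a critical point.** We work on $\Omega$, and constants in this step may depend on the path. The series $\sum n^{1/3}(D_n+r_n)$ converges almost surely, and $T_n=o(n^{-1/3})$. By partial summation, $x_n=z_n+\sum_{k\ge n}(D_k+r_k)$ satisfies

$$x_n-s_n=O(n^{-1/3}),\qquad x_{n+1}=x_n-\mu_n\Gamma\{\nabla J(x_n)+O(n^{-1/3})\}.$$

Put $b_n=|\nabla J(x_n)|+n^{-1/3}$ and $\mathcal E_n=J(x_n)+C'n^{-2/3}$. For large $C'$ and $n$, Taylor's formula gives $\mathcal E_n-\mathcal E_{n+1}\ge cb_n^2/n$. So $\mathcal E_n$ decreases to a limit $\mathcal E_\infty$, and $J=\mathcal E_\infty$ on the compact set of limit points of $x_n$.

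The Łojasiewicz inequality [15] states that, near any point $x^*$ where $J$ is real analytic, $|J-J(x^*)|^\vartheta\le C|\nabla J|$ for some $\vartheta\in[1/2,1)$. A finite cover of the limit set gives $(\mathcal E_n-\mathcal E_\infty)^\vartheta\le Cb_n$ for large $n$. By concavity,

$$(\mathcal E_n-\mathcal E_\infty)^{1-\vartheta}-(\mathcal E_{n+1}-\mathcal E_\infty)^{1-\vartheta}\ge cb_n/n .$$

Thus $\sum b_n/n<\infty$. It follows that $x_n$ and $s_n$ converge, and that their limit is critical.

**Step 5: The noise excites every direction.** Fix $s^*\in\mathcal D$. Form the stationary sequences $T_n^*,D_n^*$ as in Step 3, with $f_n(s^*)$ in place of $U_n$. Then $T_n^*$ is a function of $I_{n-L},\dots,I_{n-1}$. We claim that $E(h^TD_n^*)^2>0$ for every $h\ne0$. Otherwise

$$\sum_{n=0}^Lh^Tf_n(s^*)=h^T(T_0^*-T_{L+1}^*)\quad\text{a.s.},$$

and the right side does not involve $I_0$. If $\tau>0$ this is impossible, since the left side depends on $\zeta_0$ whenever $h^TB_0\ne0$.

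If $\tau=0$, then $\sigma>0$ and $s^*\ne0$. Fix all samples except those of $g$. The left side is piecewise polynomial in these samples, with pieces separated by the hyperplanes $s^{*T}B_n=0$. The hyperplanes are distinct, since their normals are different shifts of $s^*$. Across the $n$th one, the polynomial changes by the nonzero polynomial $2h^TB_n$.

Choose $n$ with $s^*_{n+1}\ne0$. Varying only the $g$-sample of $I_0$ crosses this hyperplane. A function that does not depend on that sample must have the same polynomial on both sides, which is a contradiction.

**Step 6: Strict saddles are avoided.** Let $s^*$ be a strict saddle. The matrix $-\Gamma\nabla^2J(s^*)$ is diagonalizable with real eigenvalues, at least one of them positive. Use eigen-coordinates $(x^+,x^-)$ centered at $s^*$, where $x^+$ belongs to the positive eigenvalues.

By the center-stable manifold theorem [16], the field $-\Gamma\nabla J$ is locally tangent to a $C^3$ graph $x^+=\phi(x^-)$ with $\phi(0)=0$ and $\phi'(0)=0$. Put $\xi=x^+-\phi(x^-)$. The derivative of $\xi$ along the field vanishes where $\xi=0$, so

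$$-\xi'(s)\Gamma\nabla J(s)=\Psi(s)\xi(s),$$

with $\Psi$ continuous and $\Psi(s^*)$ positive diagonal. Take for $\mathcal K$ a small closed ball about $s^*$ on which $\Psi+\Psi^T$ is positive definite. Then $\xi$ vanishes at every critical point in $\mathcal K$. Extend $\xi$ from $\mathcal K$ to $\mathbb R^M$ with bounded first and second derivatives.

Put $\xi_n=\xi(z_n)$ and $\Xi_n=\xi'(\tilde s_n)$. The map $s\mapsto f_j(s)$ is continuous in $L^2$. For a small ball and large $n$, the vector $n\Xi_nD_n$ is therefore uniformly close to $\alpha\xi'(s^*)\Gamma D_n^*$ in mean square given $\mathcal F_{n-L}$. Since $D_n^*$ is independent of $\mathcal F_{n-L}$, Step 5 lets us choose the ball so that

$$E(|\Xi_nD_n|^2\mid\mathcal F_{n-L})\ge c/n^2\quad\text{for large }n.\tag{II-5}$$

We show that $P(\Omega)=0$ for this ball. On $\Omega$ we have $\xi_n\to0$ by Step 4. By (II-3), (II-4) and Taylor's formula,

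$$\xi_{n+1}=\xi_n+\mu_n\Psi(s_n)\xi_n+\Xi_nD_n+r_n',\qquad E\{|r_n'|1_\Omega\}=O(n^{-1.9}).\tag{II-6}$$

Take the inner product with $h_n=\xi_n/|\xi_n|$, read as zero if $\xi_n=0$, and sum from $t$ to infinity. On $\Omega$ this gives

$$|\xi_t|\le-Y_t+\sum_{n\ge t}|r_n'|,\qquad Y_t=\sum_{n\ge t}h_n^T\Xi_nD_n .$$

Let $\pi_t=P(\Omega\mid\mathcal F_{t-L})$, which tends to $1_\Omega$ in $L^2$. Since $E(Y_t\pi_t)=0$ and $EY_t^2=O(1/t)$, we get $E(Y_t1_\Omega)=o(t^{-1/2})$. Hence $E(|\xi_t|1_\Omega)=o(t^{-1/2})$.

Now put $S_t=\sqrt t\sum_{n=t}^{2t-1}\Xi_nD_n$. Summing (II-6) shows that $E(|S_t|1_\Omega)\to0$. Burkholder's inequality bounds $S_t$ in $L^4$. Therefore $E(|S_t|^21_\Omega)\to0$, and so $E(|S_t|^2\pi_t)\to0$. But orthogonality and (II-5) give

$$E(|S_t|^2\pi_t)=t\sum_{n=t}^{2t-1}E(|\Xi_nD_n|^2\pi_t)\ge\frac c4P(\Omega).$$

Thus $P(\Omega)=0$. The interiors of countably many such balls cover all strict saddles, and (a) follows.

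**Step 7: Proof of (b).** Let $\mathcal K$ be a closed ball about $s^\circ$ on which $\nabla^2J$ is positive definite, and take $n_1=n_0$. Fix $\delta>0$. By Step 3 and Doob's inequality, the following hold with probability tending to one as $n_0\to\infty$: $|B_k|\le\log k$ for all $k\ge n_0-2L$, and

$$\sup_{n\ge n_0}|T_n|+\sup_{n\ge n_0}\Big|\sum_{k=n_0}^nD_k\Big|+\sum_{n\ge n_0}|r_n|1_{\Omega_n}\le\delta .$$

On this event put $x_n=z_n-\sum_{k=n_0}^{n-1}(D_k+r_k)$. Up to and including the first exit of $s_n$ from $\mathcal K$, we have $|x_n-s_n|\le\delta$. Before that exit, (II-3) gives

$$\|x_{n+1}-s^\circ\|\le(1-c\mu_n)\|x_n-s^\circ\|+C\mu_n\delta .$$

Hence $|s_n-s^\circ|\le C\delta$, and for small $\delta$ no exit occurs. By Step 4, $s_n$ converges to the only critical point in $\mathcal K$, which is $s^\circ$. Q.E.D.
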